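\documentclass[12pt,reqno]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\jump}{jump}

\begin{document}

\title{Generic measures on persistence diagrams are determined by their average landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A persistence landscape determines its persistence diagram, but averaging landscapes can lose information. Bubenik's reconstruction theorem recovers finitely many diagrams from their average landscape, provided that they are known to satisfy a connectedness condition and an arithmetic condition. We correct and strengthen this theorem. First, with no connectedness, a weaker arithmetic condition and unknown weights, we identify exactly what the average landscape retains. Second, we give an explicit class of finite families, dense and open at fixed cardinality, whose average landscape is shared by no other probability measure on diagrams. Third, for diagrams in a bounded interval with the bottleneck distance, or the $p$-Wasserstein distance for $p>1$, the probability measures with this uniqueness property form a dense $G_\delta$ set. Finally, for $p=1$ they form a nowhere dense set.
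\end{abstract}

\maketitle

\section{Introduction}

The persistence landscape~\cite{Bu15} turns a persistence diagram into a sequence of functions. A sample of diagrams, or a probability distribution on diagrams, can then be summarized by an average landscape. Two-sample tests and subsampling methods are built on this average~\cite{Bu15,CFLMRW}, so it matters which distributions it can tell apart.

Bubenik~\cite[Theorem 5.11]{Bu20} states that finitely many diagrams can be reconstructed from their average landscape if they are \emph{connected} and \emph{arithmetically independent}. He deduces that the landscape kernel is characteristic for the corresponding empirical measures, and argues that these are generic~\cite[Theorems 5.12 and 5.17]{Bu20}. As printed, the reconstruction theorem fails for nested intervals (Example~\ref{ex:nested}). Its proof is valid if connectedness is replaced by a stronger property, which we call being \emph{linked}. The corrected theorem compares two families that both satisfy its hypotheses. It does not exclude other families with the same average, and these can exist (Example~\ref{ex:split}).

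In this paper we first remove connectedness (Section~\ref{sec:blocks}). A diagram splits into linked \emph{blocks}, each lying at a certain \emph{depth}. Under a weaker arithmetic condition, we find all random diagrams that have the given average landscape and the smallest possible expected number of bars (Theorem~\ref{thm:blocks}). It follows that the average landscape records the blocks, their depths and their weights, and nothing else (Corollary~\ref{cor:blocks}). The corrected reconstruction theorem is a special case.

Next we remove every assumption on the competing measure (Section~\ref{sec:interlaced}). Call a probability measure on diagrams \emph{determined} if no other Borel probability measure has the same average landscape. Competitors may be nonatomic, and their diagrams may be infinite. We define \emph{interlaced} families and prove that every probability measure on such a family is determined (Theorem~\ref{thm:interlaced}). These families are generic in the sense used in~\cite{Bu20}: they are dense, and open at fixed cardinality (Theorem~\ref{thm:dense}).

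Lastly we pass from empirical measures to arbitrary ones (Section~\ref{sec:generic}). For diagrams in a bounded interval with the $p$-Wasserstein distance, $1<p\le\infty$, the determined measures form a dense $G_\delta$ subset of the space of all probability measures (Theorem~\ref{thm:generic}). At each of them reconstruction is continuous with respect to the bottleneck distance. The range of $p$ is sharp (Theorem~\ref{thm:one}).

Our density statements, like those of~\cite{Bu20}, are topological and are obtained by adding short bars. We do not claim that the law of any particular random geometric diagram is determined.

\subsubsection*{Related work}

The closest work is~\cite{Bu20}, and we know of no later strengthening of its reconstruction theorem. We take two ideas from it: critical points produced by crossing bars reveal which bars belong together, and a chain of short bars can connect a diagram at small cost. Betthauser, Bubenik and Edwards~\cite{BBE} describe the critical points of each landscape function. Ayhan and Needham~\cite{AN} characterize individual landscapes, and show that the landscape and bottleneck distances induce the same topology on finite diagrams. Lemma~\ref{lem:compact} is a variant of the latter fact. Landscapes of countable diagrams are treated in~\cite{Bu26}.

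Other approaches change the summary. The continuous landscape of Bubenik and Zhao~\cite{BZ} is invertible on measures in the birth--death plane. Applied to a mean diagram, it recovers that mean, but not the law of the diagram. Characteristic kernels on suitable sets of diagrams have been obtained by exponentiating a kernel~\cite{KHNLB} and from path signatures~\cite{CNO}. Here we use only the ordinary average landscape.

\subsubsection*{Outline of the paper}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:blocks} treats reconstruction without connectedness. Section~\ref{sec:interlaced} proves uniqueness among all probability measures, and uses only definitions from Section~\ref{sec:blocks}. Section~\ref{sec:generic} treats generic measures.

\section{Background}\label{sec:background}

\subsection{Persistence diagrams}

A \emph{bar} is a nonempty bounded open interval $(a,b)$, with \emph{birth} $a$ and \emph{death} $b$. A \emph{diagram} is a countable multiset of bars, only finitely many of which are longer than any given $\eps>0$. We write $|D|$ for the number of bars of $D$, and $\beta_D(t)$ for the number that contain $t$.

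In a partial matching of two diagrams, a matched pair $(a,b),(a',b')$ costs $\max(|a-a'|,|b-b'|)$, and an unmatched bar costs half its length. The distance $W_p$ is the infimum over partial matchings of the $\ell^p$ norm of the costs. The bottleneck distance is $W_\infty$.

Let $\D$ be the space of all diagrams with the distance $W_\infty$. For $T>0$, let $\D_p^T$ be the space of diagrams with bars in $[0,T]$ and $W_p(D,\emptyset)<\infty$, with the distance $W_p$. These spaces are complete and separable, and finite diagrams are dense in them~\cite{MMH,BGMP,BH}.

A continuous injection of Polish spaces sends Borel sets to Borel sets~\cite[Theorem 15.1]{Ke}. So we may regard Borel measures on $\D_p^T$ as Borel measures on $\D$. A \emph{random diagram} is a Borel random element of $\D$.

\subsection{Persistence landscapes and their averages}

The \emph{tent} of a bar is $f_{(a,b)}(t)=\max(0,\min(t-a,b-t))$, and we set $f_\emptyset=0$. The landscape $\lambda(D)$ is the sequence of functions whose $k$th term $\lambda_k(D)(t)$ is the $k$th largest of the numbers $f_I(t)$, $I\in D$, or $0$ if $k>|D|$. Each $\lambda_k(D)$ is $1$-Lipschitz, and for $h\ge0$,
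\begin{equation}\label{eq:rank}
\lambda_k(D)(t)>h\iff\text{at least $k$ bars of $D$ contain }[t-h,t+h].
\end{equation}
The map $\lambda$ is injective on $\D$, and $\|\lambda_k(D)-\lambda_k(D')\|_\infty\le W_\infty(D,D')$ for all $k$; see~\cite{Bu15} and~\cite[Theorem 4.6]{Bu26}.

Since $\min(f_I,f_J)=f_{I\cap J}$, sorting the tent values gives
\begin{equation}\label{eq:SQ}
S(D):=\sum_k\lambda_k(D)=\sum_{I\in D}f_I,\qquad
Q(D):=\sum_k(k-1)\lambda_k(D)=\sum_{\{I,J\}}f_{I\cap J}.
\end{equation}
The last sum runs over unordered pairs of bars of $D$, counted with multiplicity.

\begin{definition}
The \emph{average landscape} of a Borel probability measure $\mu$ on $\D$ is given by $\bar\lambda_k(\mu)(t)=\int\lambda_k(D)(t)\,d\mu(D)$. We say that $\mu$ is \emph{determined} if it is the only Borel probability measure on $\D$ with average landscape $\bar\lambda(\mu)$.
\end{definition}

\subsection{Critical points}

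The bar $(a,b)$ \emph{crosses} the bar $(c,d)$ \emph{from the left} if $a<c<b<d$. We then also say that the two bars cross. Let $D$ be a finite diagram with distinct endpoints. A \emph{cell} of $D$ is a bar of $D$ or the intersection of two crossing bars of $D$. Let $C(D)$ be the set of endpoints and midpoints of cells. This is the set of points at which some $\lambda_k(D)$ changes slope~\cite[Lemma 5.8]{Bu20}.

Write $\jump_t g=g'(t+)-g'(t-)$ for the change of slope of $g$ at $t$.

\begin{lemma}\label{lem:basic}
Let $X$ be a random diagram with $\E\lambda(X)=\sum_{i=1}^n w_i\lambda(D_i)$, where the $D_i$ are finite, $w_i\ge0$ and $\sum w_i=1$.
\begin{enumerate}
\item Suppose that on some interval the functions $\lambda_k(D_i)$ all vanish, or all have slope $1$, or all have slope $-1$. Then almost surely the same holds for $\lambda_k(X)$.
\item If almost surely each $\lambda_k(X)$ has one-sided derivatives at $t$, then $\E\jump_t\lambda_k(X)=\sum_i w_i\jump_t\lambda_k(D_i)$. The same holds for $S$ and $Q$.
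\end{enumerate}
\end{lemma}

\begin{proof}
For $s<t$ the random variables $\lambda_k(X)(t)$ and $t-s\pm(\lambda_k(X)(t)-\lambda_k(X)(s))$ are nonnegative. Each therefore vanishes almost surely if its mean does. Using rational $s,t$ and continuity gives (1). Dominated convergence for difference quotients gives (2). The sums defining $S(X)$ and $Q(X)$ have boundedly many nonzero terms, since (1) gives $\lambda_k(X)=0$ for $k>\max_i|D_i|$.
\end{proof}

\section{Reconstruction without connectedness}\label{sec:blocks}

In~\cite{Bu20}, a finite diagram is called \emph{connected} if the intersection graph of its bars is connected. A family $D_1,\dots,D_n$ is called \emph{arithmetically independent} if each $D_i$ has distinct endpoints, the sets $C(D_i)$ are pairwise disjoint, and every three-term arithmetic progression in $\bigcup_iC(D_i)$ consists of the endpoints and midpoint of a cell of some $D_i$.

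\subsection{Two examples of noninvertibility}

\begin{example}\label{ex:nested}
Choose bars $I,J,H$ close to $(0,10)$, $(1,11)$, $(3,4)$, with six endpoints that are linearly independent over $\mathbb{Q}$. The families $(\{I,H\},\{J\})$ and $(\{I\},\{J,H\})$ are both connected and arithmetically independent. Both have average landscape $(\frac12(f_I+f_J),\frac12f_H,0,\dots)$.

Thus Theorems 5.11 and 5.12 of~\cite{Bu20} need a stronger hypothesis. The difficulty is in Lemma 5.7 there: nested bars intersect, but produce no additional critical point.
\end{example}

\begin{example}\label{ex:split}
Let $I$ and $J$ be bars with births in $(6,8)$. Since $f_{(0,8)}=f_{(0,4)}+f_{(4,8)}+2f_{(2,6)}$, the families
\[
\{(0,8)\},\ \{I\},\ \{J\}\qquad\text{and}\qquad\{(0,4),(4,8)\},\ \{(2,6),I\},\ \{(2,6),J\}
\]
have the same average landscape. The construction survives small perturbations of the first family. So no arithmetic condition on the endpoints that holds on a dense set can by itself make an empirical measure determined, even for diagrams with one bar.
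\end{example}

\subsection{Blocks of a persistence diagram}

\begin{definition}
Let $D$ be a finite diagram with distinct endpoints. Its \emph{blocks} are the connected components of the graph on its bars in which crossing bars are adjacent. We call $D$ \emph{linked} if it has exactly one block. The \emph{depth} $d(B)$ of a block $B$ is $\beta_D(a)$, where $a$ is the first birth of $B$.
\end{definition}

\begin{lemma}\label{lem:blocks}
For such a diagram, $\lambda_k(D)=\sum_B\lambda_{k-d(B)}(B)$. Here the sum is over the blocks of $D$, and $\lambda_j=0$ for $j\le0$.
\end{lemma}

\begin{proof}
Let $B$ be a block and let $J\in D\setminus B$. If $J$ meets a bar of $B$, then one of the two contains the other. Suppose that $J\supset I\in B$ and that $I'$ crosses $I$. Then $I'$ meets $J$ and cannot contain it, so $I'\subset J$. Hence $J$ contains all bars of $B$ or none. The bars $J$ of the first kind are those containing the first birth of $B$, so there are $d(B)$ of them.

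Fix $t$ with $\beta_B(t)>0$, and sort the bars containing $t$ by decreasing tent value. A bar outside $B$ that contains $t$ is either of the first kind, or lies inside every bar of $B$ containing $t$. So the bars of $B$ occupy the positions $d(B)+1,\dots,d(B)+\beta_B(t)$. The formula follows.
\end{proof}

\subsection{Separated families}

\begin{definition}
Finite diagrams $D_1,\dots,D_n$ are \emph{separated} if the following hold.
\begin{enumerate}
\item[(S1)] Each $D_i$ has distinct endpoints, and the sets $C(D_i)$ are pairwise disjoint.
\item[(S2)] If $x<y$ are endpoints occurring in the family and $\frac{x+y}2\in\bigcup_iC(D_i)$, then $(x,y)$ is a cell of some $D_i$.
\end{enumerate}
\end{definition}

Arithmetically independent families are separated. The converse fails, as is shown by the family $\{(0,8)\},\{(11,13)\}$ from~\cite[Example 5.10]{Bu20}. A family whose endpoints are linearly independent over $\mathbb{Q}$ is separated. Hence so is Lebesgue almost every family with given cardinalities.

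\begin{definition}
Let $D_1,\dots,D_n$ be separated and let $\mu=\sum w_i\delta_{D_i}$ be a probability measure with all $w_i>0$. A random diagram $X$ is a \emph{rearrangement} of $\mu$ if the following hold.
\begin{enumerate}
\item Almost surely $X$ is a subset of $\bigcup_iD_i$ without repetitions, and each block of $X$ is a block of some $D_i$, with the same depth in both.
\item Each block of $D_i$ is a block of $X$ with probability $w_i$.
\end{enumerate}
\end{definition}

\subsection{Reconstruction of the blocks}

For a finite diagram $X$, let $m_X(t)$ be the number of bars with midpoint $t$, and let $e_X(t)$ be the number with an endpoint at $t$. By~\eqref{eq:SQ}, $\jump_tS(X)=e_X(t)-2m_X(t)$.

\begin{lemma}\label{lem:jump}
For a finite diagram $X$ and $k\ge0$, put
\[
\gamma_k(X,t)=\jump_t\bigl(\lambda_1(X)+\dots+\lambda_k(X)\bigr)+2m_X(t).
\]
Then $\gamma_k(X,t)\ge0$, with equality if $k=\beta_X(t)$. The inequality is strict if $k>\beta_X(t)$ and $e_X(t)>0$.
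\end{lemma}

\begin{proof}
Let $c_I$ be the midpoint of $I$. The function $s\mapsto f_I(s)+|s-c_I|$ is convex. Also $\lambda_1(X)+\dots+\lambda_k(X)$ is the maximum of the sums of at most $k$ tents of $X$. Adding $\sum_{I\in X}|s-c_I|$ to it therefore gives a convex function, whose jump at $t$ is $\gamma_k(X,t)$.

Now let $k\ge\beta_X(t)$. Near $t$, the bars containing $t$ have the largest tents. So near $t$ we have $\lambda_1(X)+\dots+\lambda_k(X)=\sum_{I\ni t}f_I+h$, where $h\ge0$ and $h(t)=0$. It follows that $\gamma_k(X,t)=\jump_th$. If $k=\beta_X(t)$ then $h=0$. If $k>\beta_X(t)$ and $t$ is an endpoint of $J\in X$, then $h\ge f_J$ near $t$, so $\jump_th\ge1$.
\end{proof}

\begin{theorem}\label{thm:blocks}
Let $D_1,\dots,D_n$ be separated and let $\mu=\sum w_i\delta_{D_i}$ be a probability measure with all $w_i>0$. Among all random diagrams $X$ with $\E\lambda(X)=\bar\lambda(\mu)$, the minimum of $\E|X|$ is $\sum w_i|D_i|$. The minimizers are exactly the rearrangements of $\mu$.
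\end{theorem}

\begin{proof}
A rearrangement has $\E|X|=\sum w_i|D_i|$, and it has average landscape $\bar\lambda(\mu)$ by Lemma~\ref{lem:blocks}. So assume that $\E\lambda(X)=\bar\lambda(\mu)$ and $\E|X|\le\sum w_i|D_i|$. It suffices to show that $X$ is a rearrangement. Statements about $X$ are understood to hold almost surely. In particular, $X$ is finite. Put $C=\bigcup_iC(D_i)$.

\emph{Step 1: midpoints and endpoints.} Let $t\in C(D_i)$ and $k=\beta_{D_i}(t)$. The landscapes of the other diagrams are affine near $t$, and $\gamma_k(D_i,t)=0$. Lemmas~\ref{lem:basic} and~\ref{lem:jump} give
\[
0\le\E\gamma_k(X,t)=2\bigl(\E m_X(t)-w_im_{D_i}(t)\bigr).
\]
Summed over $t\in C$, the right side is at most $2(\E|X|-\sum w_i|D_i|)\le0$. So equality holds throughout. Thus all midpoints of $X$ lie in $C$, we have $\E m_X(t)=w_im_{D_i}(t)$, and $\gamma_k(X,t)=0$. By Lemma~\ref{lem:jump},
\begin{equation}\label{eq:betti}
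\beta_X(t)\ge\beta_{D_i}(t)\quad\text{whenever $t\in C(D_i)$ is an endpoint of $X$.}
\end{equation}
Comparing the jumps of $S$ gives $\E e_X(t)=w_i$ at each endpoint $t$ of $D_i$. These numbers sum to $2\E|X|$, so $X$ has no endpoints other than those of the family.

\emph{Step 2: bars.} By (S2), each bar of $X$ is a cell of some $D_i$. It therefore begins at a birth of the family and ends at a death of the family. By Step 1, the expected total length of $X$ is $\sum_iw_i\sum_{(a,b)\in D_i}(b-a)$.

For $I=(a,b)\in D_i$, the expected number of bars of $X$ beginning at $a$ is $w_i$, and every cell beginning at $a$ is contained in $I$. The value of the expected total length forces all these bars to equal $I$. So $X$ uses only bars of the family, and the multiplicity $N_I$ in $X$ of $I\in D_i$ satisfies $\E N_I=w_i$.

\emph{Step 3: crossings.} Suppose that two crossing bars $I,J$ both belong to $X$ with positive probability. Let $c$ be the midpoint of $I\cap J$. If $c\notin C$, then $c$ is not an endpoint of $X$. By~\eqref{eq:SQ}, $\jump_cQ(X)$ is then nonpositive, and negative with positive probability. This contradicts Lemma~\ref{lem:basic}(2). So $c\in C$, and $I\cap J$ is a cell of some $D_i$ by (S2). By (S1), both $I$ and $J$ belong to $D_i$.

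\emph{Step 4: blocks.} For $I\in D_i$, let $a_I$ be its birth, and let $L_I$ be the set of bars of $D_i$ crossing it from the left. Assign each intersecting pair of unequal bars to the bar born later. Step 3 gives
\[
Q(X)=\sum_I\Bigl(\tbinom{N_I}2f_I+N_I\beta_X(a_I)f_I-N_I\sum_{J\in L_I}N_J(f_I-f_{I\cap J})\Bigr).
\]
The same formula holds for each $D_i$. Since $\E Q(X)=\sum w_iQ(D_i)$ and $\E N_I=w_i$, we obtain $\sum_I\E\Delta_I=0$, where for $I\in D_i$,
\[
\Delta_I=\tbinom{N_I}2f_I+N_I\bigl(\beta_X(a_I)-\beta_{D_i}(a_I)\bigr)f_I+N_I\sum_{J\in L_I}(1-N_J)(f_I-f_{I\cap J}).
\]
The middle term is nonnegative by~\eqref{eq:betti}.

Suppose that $\P(N_I\ge2)>0$ for some $I$, and take the earliest born such $I$. For every bar $H$ born no later than $I$, all terms of $\Delta_H$ are nonnegative. Immediately to the right of $a_I$ we have $\E\Delta_I>0$, while $\Delta_H=0$ there for every $H$ born later than $I$. This contradicts $\sum_H\E\Delta_H=0$.

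Hence $N_I\le1$ for all $I$. All terms of all $\Delta_I$ are now nonnegative, so they vanish. For $I\in D_i$, this says that $I\in X$ implies $L_I\subset X$ and $\beta_X(a_I)=\beta_{D_i}(a_I)$. The events $\{I\in X\}$, $I\in D_i$, all have probability $w_i$. So they coincide for crossing bars, and hence throughout each block of $D_i$. By Step 3, a block of $D_i$ contained in $X$ is a block of $X$. The equality of Betti numbers at its first birth shows that it has the same depth.
\end{proof}

\begin{corollary}\label{cor:blocks}
Two separated families with positive weights, not necessarily of the same size, have the same average landscape if and only if they have the same set of triples
\[
\{(B,d(B),w_i)\mid 1\le i\le n,\ B\text{ a block of }D_i\}.
\]
In particular, for a separated family of linked diagrams, the number of diagrams, the diagrams and their weights can be reconstructed from the average landscape.
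\end{corollary}

\begin{proof}
The triples give the average landscape by Lemma~\ref{lem:blocks}. Conversely, they can be read from any minimizer in Theorem~\ref{thm:blocks}.
\end{proof}

\section{Reconstruction among all probability measures}\label{sec:interlaced}

In Example~\ref{ex:split}, additional bars go unnoticed because their critical points cancel. In this section we find a dense class of families for which such cancellation is impossible.

\subsection{Interlaced families}

Let $D_1,\dots,D_n$ be linked diagrams with the same number $N$ of endpoints. Denote the endpoints of $D_i$ by $e_{i,1}<\dots<e_{i,N}$. Define the \emph{windows} $V_j$, the \emph{gaps} $G_j$ and the intervals $M_{rs}$ by
\[
V_j=[e_{1,j},e_{n,j}],\qquad G_j=(e_{n,j},e_{1,j+1}),\qquad M_{rs}=\{\tfrac{x+y}2\mid x\in V_r,\ y\in V_s\},
\]
with $G_0=(-\infty,e_{1,1})$ and $G_N=(e_{n,N},\infty)$. Note that $M_{jj}=V_j$.

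\begin{definition}
The family is \emph{interlaced} if the following hold.
\begin{enumerate}
\item[(I1)] For each $j$ we have $e_{1,j}<\dots<e_{n,j}$, and these points are all births or all deaths. For $j<N$ we have $e_{n,j}<e_{1,j+1}$.
\item[(I2)] The intervals $M_{rs}$, $r\le s$, are pairwise disjoint. Every gap is more than twice as long as every window.
\item[(I3)] For each $1\le j<N$ there are $r\le j<s$ such that, for every $i$, the bars of $D_i$ containing $G_j$ have intersection $(e_{i,r},e_{i,s})$.
\end{enumerate}
\end{definition}

By (I1), all the functions $\beta_{D_i}$ take a common constant value $\beta_j$ on $G_j$. Since the diagrams are linked, $\beta_j\ge1$ for $1\le j<N$. The diagrams have nearly the same endpoints, but they may pair them very differently.

\subsection{The endpoints of a competing diagram}

Write $x_+=\max(x,0)$. The inequality~\eqref{eq:convex} below is a comparison in the classical convex order.

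\begin{lemma}\label{lem:shape}
Let $D_1,\dots,D_n$ be interlaced, let $w_i\ge0$ with $\sum w_i=1$, and let $X$ be a random diagram with $\E\lambda(X)=\sum w_i\lambda(D_i)$. Let $Z$ consist of the bars of $X$ that are contained in a window, and let $Y$ consist of the remaining bars. Then almost surely $Y$ has exactly $N$ endpoints, counted with multiplicity, with one endpoint $\xi_j$ in each $V_j$. Moreover,
\begin{equation}\label{eq:convex}
\E(t-\xi_j)_+\le\sum_iw_i(t-e_{i,j})_+\qquad\text{for all $j$ and all $t\in\R$.}
\end{equation}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:basic}(1) repeatedly, and omit the words ``almost surely''.

\emph{Step 1: gaps.} Fix $j$ and let $k=\beta_j$. We claim that $\beta_X=k$ on $G_j$. Since $\lambda_{k+1}(X)$ vanishes on $G_j$, we have $\beta_X\le k$ there. This settles the cases $j=0$ and $j=N$.

Otherwise write $G_j=(x,y)$ and take $r,s$ from (I3). On $G_j$, the function $\lambda_k(D_i)$ is the tent of $(e_{i,r},e_{i,s})$, whose peak lies in $M_{rs}$. Let $u$ and $v$ be the lengths of the parts of $G_j$ to the left and right of $M_{rs}$. Then $\lambda_k(X)$ has slope $1$ on $(x,x+u)$ and slope $-1$ on $(y-v,y)$. Hence $\lambda_k(X)(x+u)\ge u$ and $\lambda_k(X)(y-v)\ge v$. Being $1$-Lipschitz, $\lambda_k(X)$ is positive on $(x,x+2u)\cup(y-2v,y)$. The interval $M_{rs}$ is no longer than the longest window, so $2u+2v>y-x$ by (I2). Thus this union covers $G_j$, which proves the claim.

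It follows that $X$ has no endpoint in a gap. Indeed, the $k$ bars containing a point $t\in G_j$ contain a neighborhood of $t$, so a bar with endpoint $t$ would give $\beta_X>k$ at nearby points.

\emph{Step 2: windows.} Suppose that $V_j$ is a window of births. Windows of deaths are treated by reflection. Put $k=\beta_j=\beta_{j-1}+1$ and $U=G_{j-1}\cup V_j\cup G_j$. Since $\lambda_{k+1}(X)$ vanishes on $U$, we have $\beta_X\le k$ there.

We claim that $k-1$ bars of $X$ contain $V_j$. We may assume $k\ge2$. Apply (I3) to $G_{j-1}$. The $k-1$ bars of $D_i$ containing $G_{j-1}$ have intersection $(e_{i,r},e_{i,s})$, where $r<j<s$ because $e_{i,j}$ is a birth. The only other bar of $D_i$ that meets $U$ is born at $e_{i,j}$. Since $G_j$ is longer than $V_j$, for $t$ in a neighborhood of $V_j$ we have
\[
(t-e_{i,j})_+<\min(t-e_{i,r},\,e_{i,s}-t).
\]
So on this neighborhood $\lambda_{k-1}(D_i)$ is the tent of $(e_{i,r},e_{i,s})$.

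The peak of this tent lies in $M_{rs}$, which is disjoint from $V_j$. Hence on a smaller open neighborhood of $V_j$, the functions $\lambda_{k-1}(D_i)$ all have slope $1$ or all have slope $-1$. The same is then true of the nonnegative function $\lambda_{k-1}(X)$. Its value at the center of $V_j$ therefore exceeds half the length of $V_j$, and~\eqref{eq:rank} proves the claim.

By Step 1, these $k-1$ bars contain $U$. The other bars of $X$ are pairwise disjoint within $U$. None of them meets $G_{j-1}$. Exactly one of them meets $G_j$, and it contains $G_j$; let $\xi_j\in V_j$ be its birth. Any further bar meeting $U$ lies in $V_j$. Thus $\xi_j$ is the only endpoint of $Y$ in $V_j$.

\emph{Step 3: the inequality.} Continue with the window of births $V_j$, and let $t\in V_j$. If $t>\xi_j$, then exactly $k$ bars of $X$ contain $t$. Their latest birth is $\xi_j$, and they all contain $G_j$, which is longer than $V_j$. So $\lambda_k(X)(t)=t-\xi_j$. If $t=\xi_j$, then only $k-1$ bars contain $t$, and the same formula holds.

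Hence $\lambda_k(X)(t)\ge(t-\xi_j)_+$ on $V_j$, with equality at the right end of $V_j$. Similarly $\lambda_k(D_i)(t)=(t-e_{i,j})_+$ on $V_j$. Taking expectations gives~\eqref{eq:convex} on $V_j$, together with $\E\xi_j=\sum w_ie_{i,j}$. The latter gives equality in~\eqref{eq:convex} outside $V_j$.

For a window of deaths, the reflected argument gives $\E(\xi_j-t)_+\le\sum w_i(e_{i,j}-t)_+$ and the same equality of means. Since $(t-x)_+=(x-t)_++t-x$, we again obtain~\eqref{eq:convex}.
\end{proof}

\subsection{Measures on interlaced families are determined}

\begin{theorem}\label{thm:interlaced}
If $D_1,\dots,D_n$ are interlaced, then every probability measure $\mu=\sum w_i\delta_{D_i}$ is determined.
\end{theorem}

\begin{proof}
Let $X$ be a random diagram with $\E\lambda(X)=\bar\lambda(\mu)$, and use the notation of Lemma~\ref{lem:shape}. Outside the windows, $\lambda(X)=\lambda(Y)$. We prove by induction on $i$ that $\P(Y=D_i)=w_i$. Relations between events are understood up to null sets.

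Assume the assertion for all $l<i$, and let $\Omega$ be the event $Y\notin\{D_1,\dots,D_{i-1}\}$. Subtracting the contributions of these diagrams from~\eqref{eq:convex} gives
\[
\E\bigl(\mathbf{1}_\Omega\,(t-\xi_j)_+\bigr)\le\sum_{l\ge i}w_l(t-e_{l,j})_+.
\]
Take first $t=e_{i,j}$ and then $t$ slightly larger. We find that $\xi_j\ge e_{i,j}$ on $\Omega$, and that
\begin{equation}\label{eq:upper}
\P(A_j)\le w_i,\qquad\text{where }A_j=\Omega\cap\{\xi_j=e_{i,j}\}.
\end{equation}

Let $(e_{i,r},e_{i,s})$ be a cell of $D_i$, with midpoint $c\in M_{rs}$. By (I2), $c$ lies in no window. Also, two endpoints of $Y$, or of any $D_l$, can have midpoint $c$ only if their indices are $r$ and $s$. By (I1), $e_{l,r}+e_{l,s}\ne2c$ for $l\ne i$. So $c\notin C(D_l)$ for $l\ne i$, and Lemma~\ref{lem:basic}(2) gives
\begin{equation}\label{eq:jumps}
\E\jump_cS(Y)=w_i\jump_cS(D_i),\qquad\E\jump_cQ(Y)=w_i\jump_cQ(D_i).
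\end{equation}
Furthermore, $\xi_r+\xi_s=2c$ holds only on $A_r\cap A_s$. Indeed, it fails outside $\Omega$, and on $\Omega$ we have $\xi_r\ge e_{i,r}$ and $\xi_s\ge e_{i,s}$.

Suppose first that the cell is a bar $I$. By~\eqref{eq:SQ} and the last observation, $\jump_cS(Y)$ equals $-2$ if $I\in Y$, and $0$ otherwise. So $\P(I\in Y)=w_i$ by~\eqref{eq:jumps}. This event is contained in $A_r\cap A_s$, and~\eqref{eq:upper} yields
\begin{equation}\label{eq:events}
A_r=A_s=\{I\in Y\}.
\end{equation}

Suppose next that the cell is the intersection of two crossing bars $I,J$ of $D_i$. Outside $A_r\cap A_s$ we have $\jump_cQ(Y)=0$. On $A_r\cap A_s$, the diagram $Y$ contains $I$ and $J$, by~\eqref{eq:events} applied to each of these bars. Since $Y$ has distinct endpoints, no other pair of its bars has the same intersection, so $\jump_cQ(Y)=-2$. Likewise $\jump_cQ(D_i)=-2$. Now~\eqref{eq:jumps} gives $\P(A_r\cap A_s)=w_i$, so $A_r=A_s$ by~\eqref{eq:upper}.

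Since $D_i$ is linked, the events $\{I\in Y\}$, $I\in D_i$, therefore all coincide. As $|Y|=|D_i|$, they equal $\{Y=D_i\}$. This completes the induction.

Thus $Y$ has law $\mu$. Hence $\E S(Z)=\E S(X)-\E S(Y)=0$ at every point. Evaluating at rational points shows that $Z=\emptyset$ almost surely, so $X=Y$.
\end{proof}

\subsection{Genericity of interlaced families}

\begin{theorem}\label{thm:dense}
Let $1<p\le\infty$ and $n\ge1$.
\begin{enumerate}
\item Interlaced families are dense in $(\D_p^T)^n$.
\item If $D_1,\dots,D_n$ are interlaced, then there is an $\eps>0$ such that any $D_1',\dots,D_n'$ with $|D_i'|=|D_i|$ and $W_p(D_i,D_i')<\eps$ for all $i$ are interlaced.
\end{enumerate}
\end{theorem}

After a translation, any finite family of finite diagrams lies in some $[0,T]$. So (1) applies to all the families considered in~\cite{Bu20}.

\begin{proof}
(1) It suffices to approximate finite diagrams $D_1,\dots,D_n$ whose endpoints, taken together, are distinct and lie in $(0,T)$. Let $m=\sum|D_i|$ and let $\delta>0$.

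First we give all the diagrams the same births and deaths. For each bar $I=(a,b)$ of the family, choose points
\[
a<x_1<y_1<x_2<\dots<x_q<y_q<b
\]
with consecutive differences less than $\delta$. Make these choices so that all the new points and original endpoints are distinct. The two diagrams
\[
P_I=\{I,(x_1,y_1),\dots,(x_q,y_q)\},\qquad R_I=\{(a,y_1),(x_1,y_2),\dots,(x_{q-1},y_q),(x_q,b)\}
\]
have the same births and the same deaths. Let $D_i'$ be the union of the $P_I$ for $I\in D_i$ and the $R_I$ for all other bars $I$ of the family. Each $D_i'$ has distinct endpoints, and its sets of births and deaths do not depend on $i$. Call these endpoints \emph{old}.

Next we add a common chain. Choose $u_0<v_0<u_1<\dots<u_L<v_L$ in $(0,T)$, with $L\ge1$ and consecutive differences less than $\delta$. Do this so that each old endpoint lies in some interval $(v_{l-1},u_l)$, and each such interval contains at most one old endpoint. Let $D_i''$ be $D_i'$ together with the bars $H_l=(u_{l-1},v_l)$, $1\le l\le L$.

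Consecutive bars of the chain cross. A bar of $D_i'$ is born in some $H_l$, which contains no other old endpoint, so it crosses $H_l$. Hence $D_i''$ is linked.

Let $t_1<\dots<t_N$ be the common endpoints of the $D_i''$. Each interval $(t_j,t_{j+1})$ lies in some $H_l$. A bar of $D_i'$ meeting $H_l$ either contains $H_l$ or has an endpoint at the unique old endpoint $z\in H_l$. In the second case it meets $H_l$ in $(z,v_l)$ if $z$ is a birth, and in $(u_{l-1},z)$ if $z$ is a death. It follows that the intersection of all bars of $D_i''$ containing $(t_j,t_{j+1})$ is an interval $(t_r,t_s)$ independent of $i$.

Now move the $t_j$ slightly, keeping their order, so that the sums $t_r+t_s$, $r\le s$, are distinct. Then translate the $i$th diagram by $i\eta$. For small $\eta>0$, the resulting family lies in $(0,T)$ and satisfies (I1) and (I2). It satisfies (I3) by the previous paragraph. The cost of these two moves is arbitrarily small.

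Finally, $D_i''$ was obtained from $D_i$ by adding bars shorter than $3\delta$. Each point lies in at most $2m+2$ of the added bars, so their total length is at most $(2m+2)T$. Therefore
\[
W_\infty(D_i,D_i'')\le3\delta\qquad\text{and}\qquad W_p(D_i,D_i'')^p\le(3\delta)^{p-1}(2m+2)T\quad\text{for }p<\infty.
\]
Since $p>1$, these bounds tend to $0$ with $\delta$.

(2) For small $\eps$, a matching of cost less than $\eps$ matches every bar of $D_i$. It is then a bijection, and moves each endpoint by less than $\eps$. So for small $\eps$ it preserves the order of all the endpoints, and with it linkedness, (I1) and (I3). Condition (I2) consists of finitely many strict inequalities.
\end{proof}

\section{Reconstruction of generic probability measures}\label{sec:generic}

Fix $T>0$. Let $\mathcal{P}_p$ be the space of Borel probability measures on $\D_p^T$, with the topology of weak convergence. It is a Polish space in which finitely supported measures are dense~\cite[Section 17.E]{Ke}. We combine Section~\ref{sec:interlaced} with a standard category argument based on the diameters of fibers.

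\subsection{A compact space of landscapes}

Let $\mathcal{L}$ be the set of sequences $g_1\ge g_2\ge\dots\ge0$ of $1$-Lipschitz functions vanishing outside $(0,T)$. Give it the topology of uniform convergence of each term, which here agrees with that of pointwise convergence. It is compact and metrizable by the Arzel\`a--Ascoli theorem. Let $\mathcal{K}$ be the closure of $\lambda(\D_\infty^T)$ in $\mathcal{L}$, and let $\mathcal{K}_0$ be the Borel set of $g\in\mathcal{K}$ with $\|g_k\|_\infty\to0$.

\begin{lemma}\label{lem:compact}
The map $\lambda$ is a homeomorphism from $\D_\infty^T$ onto $\mathcal{K}_0$.
\end{lemma}

\begin{proof}
The map is continuous and injective. It takes values in $\mathcal{K}_0$, because $2\|\lambda_k(D)\|_\infty$ is at most the $k$th largest bar length of $D$. So it suffices to show that if $\lambda(X_m)\to g\in\mathcal{K}_0$, then $(X_m)$ has a convergent subsequence in $\D_\infty^T$.

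Given $\eps>0$, choose $K$ with $\|g_K\|_\infty<\eps/4$. Then $\|\lambda_K(X_m)\|_\infty<\eps/4$ for large $m$. The tent of a bar longer than $\eps$ exceeds $\eps/4$ at some point of $\frac\eps2\mathbb{Z}\cap(0,T)$. Hence, for large $m$, the diagram $X_m$ has at most $N_\eps=2KT/\eps$ bars longer than $\eps$.

List the bars of each $X_m$ by decreasing length, padding finite lists with the degenerate pair $(0,0)$. Pass to a subsequence along which, for every $j$, the endpoints of the $j$th entry converge. Let $X$ consist of the nondegenerate limits. Entries with $j>N_\eps$ have length at most $\eps$, both for large $m$ and in the limit. So $X\in\D_\infty^T$, and matching entries by their index gives $\limsup W_\infty(X_m,X)\le\eps$ for every $\eps>0$.
\end{proof}

\subsection{Genericity of determined measures}

\begin{theorem}\label{thm:generic}
Let $1<p\le\infty$.
\begin{enumerate}
\item The determined measures form a dense $G_\delta$ subset of $\mathcal{P}_p$.
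\item For each $n$, the tuples $(D_1,\dots,D_n)$ such that every probability measure on $\{D_1,\dots,D_n\}$ is determined form a dense $G_\delta$ subset of $(\D_p^T)^n$.
\item Let $\mu,\nu_1,\nu_2,\dots\in\mathcal{P}_\infty$, with $\mu$ determined. Then $\bar\lambda(\nu_m)\to\bar\lambda(\mu)$ pointwise if and only if $\nu_m\to\mu$ in $\mathcal{P}_\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The space $\mathcal{P}(\mathcal{K})$ of probability measures on $\mathcal{K}$ is compact and metrizable. Fix a metric $\rho$ for it. Taking pointwise means defines a continuous map $\Phi:\mathcal{P}(\mathcal{K})\to\mathcal{L}$. The map $\bar\lambda:\mathcal{P}_p\to\mathcal{L}$ is also continuous, since each function $D\mapsto\lambda_k(D)(t)$ is bounded and continuous on $\D_p^T$.

We claim that $\mu\in\mathcal{P}_p$ is determined if and only if the fiber $\Phi^{-1}(\bar\lambda(\mu))$ is a single point. Any measure on $\D$ with average landscape $\bar\lambda(\mu)$ is concentrated on $\D_\infty^T$, because $\bar\lambda_1(\mu)$ vanishes outside $(0,T)$. On the other hand, if $\Phi(\pi)=\bar\lambda(\mu)$, then dominated convergence gives $\int\lim_kg_k(t)\,d\pi(g)=\lim_k\bar\lambda_k(\mu)(t)=0$. So for $\pi$-almost every $g$, the functions $g_k$ tend to $0$ at all rational points, and hence uniformly. Thus $\pi$ is concentrated on $\mathcal{K}_0$. By Lemma~\ref{lem:compact}, pushforward by $\lambda$ is a bijection from the measures with average landscape $\bar\lambda(\mu)$ onto the fiber. This proves the claim.

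(1) For $q=1,2,\dots$, the set
\[
F_q=\{\Phi(\pi)\mid\pi,\pi'\in\mathcal{P}(\mathcal{K}),\ \Phi(\pi)=\Phi(\pi'),\ \rho(\pi,\pi')\ge1/q\}
\]
is a continuous image of a compact set, and so is closed. By the claim, $\mu$ is determined exactly when $\bar\lambda(\mu)\notin F_q$ for every $q$. So the determined measures form a $G_\delta$ set. By Theorem~\ref{thm:dense}(1), every finitely supported measure is a limit of measures on interlaced families. These are determined by Theorem~\ref{thm:interlaced}, which proves density.

(2) The empirical measure $\mu=\frac1n\sum\delta_{D_i}$ depends continuously on the tuple. So the tuples for which $\mu$ is determined form a $G_\delta$ set. It contains the interlaced families, and hence is dense.

Suppose that $\mu$ is determined, that $\mu'$ is a probability measure on $\{D_1,\dots,D_n\}$, and that $\bar\lambda(\nu)=\bar\lambda(\mu')$. Since $\mu'/n\le\mu$, the measure $\mu+(\nu-\mu')/n$ is a probability measure with average landscape $\bar\lambda(\mu)$. Therefore $\nu=\mu'$, and $\mu'$ is determined.

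(3) One direction is the continuity of $\bar\lambda$. Conversely, suppose that $\bar\lambda(\nu_m)\to\bar\lambda(\mu)$. Every subsequential limit of $\lambda_*\nu_m$ in $\mathcal{P}(\mathcal{K})$ lies in the fiber over $\bar\lambda(\mu)$, and so equals $\lambda_*\mu$. Hence $\lambda_*\nu_m\to\lambda_*\mu$. All these measures are concentrated on $\mathcal{K}_0$, so by the portmanteau theorem they converge weakly on $\mathcal{K}_0$. Now apply Lemma~\ref{lem:compact}.
\end{proof}

\subsection{Consequences for landscape kernels}

For positive weights $c_k$, consider the kernel $\sum_kc_k\int\lambda_k(D)\lambda_k(D')$. When the kernel mean embeddings of $\mu$ and $\nu$ exist, their squared distance is
\[
\sum_kc_k\|\bar\lambda_k(\mu)-\bar\lambda_k(\nu)\|_2^2.
\]
So a determined measure is separated by this kernel from every other probability measure that has a mean embedding. With $c_k=1$, Theorems~\ref{thm:interlaced} and~\ref{thm:dense} give a version of~\cite[Theorems 5.12 and 5.17]{Bu20} in which only one of the two measures has to be generic or empirical.

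If $\sum c_k<\infty$, as for the Poisson weights of~\cite{Bu20}, the embedding exists on all of $\mathcal{P}_\infty$, and the weighted $L^2$ distance metrizes $\mathcal{L}$. By Theorem~\ref{thm:generic}, for $\mu$ in a dense $G_\delta$ subset of $\mathcal{P}_\infty$, convergence to $\mu$ in the kernel distance is equivalent to weak convergence.

\subsection{The $1$-Wasserstein distance}

The hypothesis $p>1$ cannot be dropped.

\begin{theorem}\label{thm:one}
The determined measures are nowhere dense in $\mathcal{P}_1$. For each $n\ge2$, there is a nonempty open set of tuples in $(\D_1^T)^n$ whose empirical measures are not determined.
\end{theorem}

\begin{proof}
After rescaling we may take $T=9$. Let $U_1,U_2\subset\D_1^T$ be the open balls of radius $\frac14$ about $\{(0,3)\}$ and $\{(6,9)\}$. They are disjoint. A diagram in either ball has one bar longer than $2$, which misses $[4,5]$, and its other bars have total length less than $\frac12$.

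So for $X_1\in U_1$ and $X_2\in U_2$, there is a least $\tau\in[4,5]$ lying in no bar of either diagram. Exchange the bars of $X_1$ and $X_2$ to the right of $\tau$. This gives diagrams $X_1',X_2'$ with
\[
\lambda(X_1')+\lambda(X_2')=\lambda(X_1)+\lambda(X_2).
\]
One of them has two bars longer than $2$ and the other has none, so neither lies in $U_1$. Since $\tau$ is the first zero of $\lambda_1(X_1)+\lambda_1(X_2)$ in $[4,5]$, the new landscapes are Borel functions of $(X_1,X_2)$. By Lemma~\ref{lem:compact}, so are the new diagrams.

Let $\mu\in\mathcal{P}_1$ satisfy $c=\min(\mu(U_1),\mu(U_2))>0$. Let $\mu_i$ be $\mu$ conditioned on $U_i$. Take independent $X_i$ with laws $\mu_i$, and let $\mu_i'$ be the law of $X_i'$. Then
\[
\nu=\mu+c\,(\mu_1'+\mu_2'-\mu_1-\mu_2)
\]
is a probability measure with $\bar\lambda(\nu)=\bar\lambda(\mu)$ and $\nu(U_1)=\mu(U_1)-c$. So $\mu$ is not determined.

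The measures giving positive mass to both $U_1$ and $U_2$ form an open set, by the portmanteau theorem. This set is dense, since any measure may be mixed with small masses at the two centers. This proves the first statement. For the second, take the tuples with $D_1\in U_1$ and $D_2\in U_2$.
\end{proof}

\end{document}
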